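\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{Obnoxious Facility Location Problems: Tight Bounds for Strategyproof Mechanisms at the Harmonic Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ strategic agents on $[0,1]$ who want a single facility to be far away from them. The planner maximizes the expected $p$-power mean of their distances to the facility. For $-1\le p\le 0$, the range between the harmonic and geometric means, we determine up to absolute constants the best approximation ratio of randomized mechanisms that are strategyproof in expectation. The ratio is bounded for each fixed $p>-1$ in this range, while at $p=-1$ it is
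\[
\Theta\!\left(\frac{\log n\cdot\log\log\log n}{\log\log n}\right).
\]
The lower bound assumes nothing beyond strategyproofness. The upper bound comes from a mechanism that scans the segment for a sparsely populated cell. It asymptotically outperforms every distribution that ignores the reports, for which we show that the best ratio at $p=-1$ is $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

Facility location is a basic test case for approximate mechanism design without money \cite{PT}. A planner chooses a site using locations reported by the agents, and asks how much welfare is lost by making truthful reports a dominant strategy.

\paragraph{Obnoxious Facility Location Problems}
When the facility is a nuisance, such as an incinerator, an agent's utility is their distance from it \cite{CYZ}. Chan, Lin and Wang \cite{CLW} propose to evaluate mechanisms by the $L_p$-aggregated utilities, or equivalently the $p$-power means. They give bounds for $p>0$, for the geometric mean ($p\to0^+$), and for the minimum utility ($p=-\infty$). For the last two objectives deterministic mechanisms have unbounded ratios, and they use a uniformly random location instead. The guarantee they state for it is constant for the geometric mean and $O(\sqrt n)$ for the minimum utility.

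\paragraph{Mechanism Design for Negative Exponents}
Finite negative exponents are set aside in \cite{CLW} because a utility may be zero. The power mean extends continuously to that case, with value zero, and the resulting objectives are natural. If the exposure of an agent at distance $t$ is $t^p$, then the optimal location minimizes total exposure. For the harmonic mean ($p=-1$), exposure is inversely proportional to distance. We ask how far below $p=0$ a constant guarantee can be extended, and whether the reports are of any use at the point where it fails.

\subsection{Our Contributions}

We answer both questions for randomized strategyproof (SP) mechanisms. For $-1\le p\le0$, the answer depends on the single parameter
\[
\Lambda=\min\left\{\ln(8n),\ \frac1{1+p}\right\},\qquad\text{where }1/0=\infty .
\]
If $\Lambda$ exceeds an absolute constant, the best approximation ratio is $\Theta(\Lambda\log\log\Lambda/\log\Lambda)$. Otherwise it is $\Theta(1)$. Table~\ref{tab} lists the main cases.

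\begin{table}[h]
\centering
\caption{Best approximation ratios. The second row is for small $\varepsilon$ and the third for large $n$.}\label{tab}
\begin{tabular}{lll}
\toprule
\textit{Objectives}&\textit{Fixed distributions}&\textit{Randomized SP}\\
\midrule
fixed $p\in(-1,0]$&$\Theta(1)$&$\Theta(1)$\\[3pt]
$p=-1+\varepsilon$, $n\ge e^{1/\varepsilon}$&$\Theta(1/\varepsilon)$&$\Theta\Bigl(\frac{\log\log(1/\varepsilon)}{\varepsilon\log(1/\varepsilon)}\Bigr)$\\[7pt]
$p=-1$&$\Theta(\log n)$&$\Theta\Bigl(\frac{\log n\,\log\log\log n}{\log\log n}\Bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Upper Bounds.}
The uniform distribution is an $O(\Lambda)$-approximation, and no fixed distribution does asymptotically better (Theorem~\ref{thm:fixed}). We give an SP mechanism that gains a factor of $\log\Lambda$ by finding a sparse cell, and loses a factor of $\log\log\Lambda$ by guessing how sparse that cell should be (Theorem~\ref{thm:upper}). We do not claim that it is group strategyproof.

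\paragraph{Lower Bound.}
Our main result is that no randomized SP mechanism does asymptotically better (Theorem~\ref{thm:lower}). Even the loss from guessing is unavoidable. In particular, as $p$ decreases from $0$, constant approximation first becomes impossible at $p=-1$. The results are asymptotic, and the threshold on $\Lambda$ in our proofs is very large.

\paragraph{Outline.}
Section~\ref{sec:pre} gives the model and the mechanisms. Section~\ref{sec:upper} analyzes the mechanisms, and Section~\ref{sec:lower} proves the general lower bound.

\subsection{Related Work}

\paragraph{Mechanism Design for Obnoxious Facility Location Problems.}
Cheng, Yu and Zhang \cite{CYZ} obtain ratios of $3$ (deterministic) and $3/2$ (randomized) for the total utility. Ibara and Nagamochi \cite{IN} show that deterministic SP mechanisms have at most two possible outputs. Feigenbaum and Sethuraman \cite{FS} prove randomized lower bounds of $2/\sqrt3$ for the total utility and $3/2$ for the minimum utility. The closest work is \cite{CLW}, whose randomized lower bound for the geometric mean is $\sqrt{6/5}$. All randomized lower bounds in these papers are constants, and none concerns a finite negative $p$. Lam et al.\ \cite{Lam} study the fairness of the agents' expected utilities. We follow \cite{FS,CLW} in taking the expectation of the objective itself.

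\paragraph{Online Prediction.}
Our mechanism commits to a cell before looking at it, which is a version of Drucker's problem of predicting one bit of an adversarial sequence \cite{Dr}. The idea of raising the commitment probability exponentially with past success comes from Awerbuch, Azar, Fiat and Leighton \cite{AAFL}, and our counter is a cumulative-sum statistic in the sense of Page \cite{Page}. We combine these ideas with a final lottery that makes the scan SP.

\section{Preliminaries}\label{sec:pre}

A profile is a vector $\x=(x_1,\dots,x_n)\in[0,1]^n$. A randomized mechanism $f$ assigns to each profile a distribution on $[0,1]$. The utility of an agent at $t$ when $\x$ is reported is
\[
\phi_\x(t)=\E_{y\sim f(\x)}|t-y| .
\]
The mechanism is \emph{SP} if $\phi_\x(x_i)\ge\phi_{(x_i',\x_{-i})}(x_i)$ for all $\x$, $i$ and $x_i'$.

For any bounded random variable $y$, the function $\phi(t)=\E|t-y|$ is $1$-Lipschitz and has derivative $2\Pr[y\le t]-1$ almost everywhere. Writing $a_+=\max\{a,0\}$, it also satisfies
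\begin{equation}\label{eq:tent}
\phi(c-\ell)+\phi(c+\ell)-2\phi(c)=2\,\E(\ell-|y-c|)_+\qquad(\ell>0).
\end{equation}

\subsection{$L_p$-aggregated Objectives}

For $-1\le p<0$, define the \emph{exposure} and the \emph{social utility} at $y$ by
\[
S(y)=\frac1n\sum_{i=1}^n|y-x_i|^p,\qquad W_p(y)=S(y)^{1/p},
\]
with $W_p(y)=0$ if some $x_i=y$. Let $W_0$ be the geometric mean of the distances. Put $\OPT=\max_yW_p(y)$ and $\ALG=\E_{y\sim f(\x)}W_p(y)$. A mechanism is an \emph{$\alpha$-approximation} if $\OPT\le\alpha\cdot\ALG$ on every profile. The normalization by $n$ does not affect this ratio.

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and ``large $\Lambda$'' means that $\Lambda$ exceeds an absolute constant. We have $n\ge e^\Lambda/8$ and $1+p\le1/\Lambda$. Power means are nondecreasing in $p$, and $S\ge1$, so
\begin{equation}\label{eq:means}
W_{-1}(y)\le W_p(y)\le 1/S(y)\le1\qquad(-1\le p<0).
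\end{equation}
Since $\Lambda^{1/\Lambda}\to1$, for large $\Lambda$ we also have
\begin{equation}\label{eq:conv}
t^p\ge\frac1{2t}\quad(\Lambda^{-20}\le t\le1),\qquad b^{1/p}\ge\frac1{2b}\quad(1\le b\le\Lambda^2).
\end{equation}
The next two lemmas show that a population of local density $\rho$ causes exposure of order at most $\rho\Lambda$ at a typical point, and that evenly spread agents attain this order.

\begin{lemma}\label{lem:uniform}
Let $-1\le p<0$, let $A$ be a set of $\alpha n$ agents, and let $y$ be uniform on an interval $I\subseteq[0,1]$. With probability at least $1/2$, the agents in $A$ contribute at most $8\alpha\Lambda/|I|$ to $S(y)$.
\end{lemma}

\begin{proof}
Let $r=|I|/(8n)$. The probability that $y$ is within $r$ of some agent is at most $1/4$. For each $i$,
\[
\E\bigl[|y-x_i|^p\,\mathbf 1\{|y-x_i|\ge r\}\bigr]\le\frac2{|I|}\int_r^{r+|I|/2}t^p\,dt\le2|I|^p\int_{1/(8n)}^1t^p\,dt\le\frac{2\Lambda}{|I|}.
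\]
By Markov's inequality, the truncated contribution of $A$ exceeds $8\alpha\Lambda/|I|$ with probability at most $1/4$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $\Lambda$ be large and $\Lambda^{-20}\le\rho\le1$. Suppose that $y$ is an endpoint of an interval of length $\Lambda^{-20}$ in which every closed subinterval of length $1/(\rho n)$ contains an agent. Then $W_p(y)=O(1/(\rho\Lambda))$.
\end{lemma}

\begin{proof}
Let $\mu(t)$ be the fraction of agents within distance $t$ of $y$. For $e^{-\Lambda/2}\le t\le e^{-\Lambda/4}$ we have $4/(\rho n)\le t\le\Lambda^{-20}$, so $\mu(t)\ge\rho t/4$. In this range also $t^{1+p}\ge e^{-1/2}$. Hence
\[
S(y)=\int_0^\infty|p|\,t^{p-1}\mu(t)\,dt\ge\Omega(\rho)\int_{e^{-\Lambda/2}}^{e^{-\Lambda/4}}\frac{dt}t=\Omega(\rho\Lambda),
\]
and \eqref{eq:means} completes the proof.
\end{proof}

\subsection{SP Mechanisms}

The \emph{density} of an interval is the fraction of agents in it divided by its length. We use two mechanisms, the second only for large $\Lambda$.

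\begin{mechanism}[Uniform \cite{CLW}]\label{mec:uniform}
Draw $y$ uniformly from $[0,1]$.
\end{mechanism}

\begin{mechanism}[Scan]\label{mec:scan}
Let $m=\lfloor\Lambda^{1/4}\rfloor$ and $M=m^2$. With probability $1/2$, run the following steps. Otherwise run them on the profile reflected about $1/2$, and reflect the output.
\begin{enumerate}
\item Draw a threshold $\tau$ uniformly from $\{2^{-k}:k=0,1,\dots,\lceil\log_2\ln m\rceil\}$. For $j=1,\dots,M$, \emph{cell} $j$ is $[\frac{j-1}{2M},\frac j{2M})$. It is \emph{light} if its density is at most $4\tau$, and \emph{heavy} otherwise.
\item Set $Z_0=F_0=0$. Let $Z_j=Z_{j-1}+1$ if cell $j$ is light, and $Z_j=(Z_{j-1}-1)_+$ if it is heavy. Let
\[
F_j=\min\Bigl\{1,\ \frac1{2M}\sum_{i=1}^j2^{Z_{i-1}}\Bigr\}.
\]
\item Select cell $j$ with probability $F_j-F_{j-1}$, and draw $z$ uniformly from its middle half. With the remaining probability $1-F_M$, set $z=1/2$.
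\item Return $y=z$ with probability $\frac1{2(1-z)}$, and $y=1$ otherwise.
\end{enumerate}
\end{mechanism}

\begin{lemma}
Mechanisms~\ref{mec:uniform} and~\ref{mec:scan} are SP.
\end{lemma}

\begin{proof}
Mechanism~\ref{mec:uniform} ignores the reports. For Mechanism~\ref{mec:scan}, fix $\tau$ and, by symmetry, the unreflected direction. Given $z$, the output has mean $1/2$. Since $|t-y|=y-t+2(t-y)_+$, an agent at $t$ has utility
\[
\frac12-t+\frac{(t-z)_+}{1-z}.
\]
This is nonincreasing in $z$ and constant for $z\ge t$. It therefore suffices to show that a misreport by this agent cannot increase $\Pr[z\le s]$ for any $s<t$.

A cell entirely to the left of $t$ can only gain a report, so it cannot change from heavy to light. The value $F_j$ depends only on cells $1,\dots,j-1$, and is monotone in the set of light cells. Thus $F_j$ cannot increase for any cell $j$ that contains $t$ or lies to its left. For $s<1/2$ in cell $j$, the probability $\Pr[z\le s]$ is a fixed convex combination of $F_{j-1}$ and $F_j$. For $s\ge1/2$ it equals $1$. The claim follows.
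\end{proof}

Our lower bound uses strategyproofness only through the next lemma. Part (a) is the standard partial group strategyproofness property; see \cite{Lu}.

\begin{lemma}\label{lem:local}
Let $f$ be SP. Suppose that $\x$ and $\x'$ differ only on a set $A$ of agents, all of whom are at $z$ in $\x$.
\begin{enumerate}
\item[(a)] $\phi_\x(z)\ge\phi_{\x'}(z)$.
\item[(b)] If an interval $I$ contains $z$ and all $x_i'$ with $i\in A$, then $|\phi_\x-\phi_{\x'}|\le3|I|$ on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_1\le\dots\le a_r$ be the locations of $A$ in $\x'$, and put $a_0=a_1$. Move these agents to $z$ in this order, and let $\phi^j$ be the utility function after $j$ moves. Strategyproofness at true location $z$ gives $\phi^j(z)\ge\phi^{j-1}(z)$, which proves (a). At true location $a_j$ it gives
\[
\phi^j(a_j)\le\phi^{j-1}(a_j)\le\phi^{j-1}(a_{j-1})+a_j-a_{j-1}.
\]
Hence $\phi_\x(a_r)\le\phi_{\x'}(a_1)+|I|$. Together with (a) and the Lipschitz property, this proves (b).
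\end{proof}

\section{Approximation Guarantees}\label{sec:upper}

We first determine what can be achieved without the reports, and then show that Scan improves on it.

\subsection{Fixed Distributions}

\begin{theorem}\label{thm:fixed}
For $-1\le p\le0$, Mechanism~\ref{mec:uniform} is an $O(\Lambda)$-approximation. Every distribution that depends only on $n$ and $p$ has approximation ratio $\Omega(\Lambda)$.
\end{theorem}

\begin{proof}
For $p\le-1/2$, Lemma~\ref{lem:uniform} gives
\[
\ALG\ge\tfrac12(8\Lambda)^{1/p}\ge\tfrac12(8\Lambda)^{-1-2/\Lambda}=\Omega(1/\Lambda).
\]
For $p>-1/2$, the inequality $W_p\ge W_{-1/2}$ then gives $\ALG=\Omega(1)$. The upper bound follows from $\OPT\le1$.

For the lower bound we may assume that $\Lambda$ is large. Fix the distribution of $y$. Since $\int_0^1|y-c|^{-1/2}dc\le3$, some $c\in[\frac13,\frac23]$ has $\E|y-c|^{-1/2}\le9$. Let $k=\lfloor n/2\rfloor$. Place agents at
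\[
c-c\,(j/k)^{2/3}\quad\text{and}\quad c+(1-c)(j/k)^{2/3}\qquad(j=1,\dots,k),
\]
and any remaining agent at $0$. As $\frac1k\sum_j(j/k)^{-2/3}\le3$, we have $\OPT\ge W_{-1}(c)\ge1/9$.

Let $r=|y-c|\ge\Lambda^{-2}$. On either side of $c$, consecutive values of $|x_i-c|^{3/2}$ differ by at most $1/k$. So every closed interval of length $3/(n\sqrt r)$ in $[0,1]$ at distance at least $r/2$ from $c$ contains an agent. Lemma~\ref{lem:dense} gives $W_p(y)=O(1/(\Lambda\sqrt r))$. This bound is trivial for $r<\Lambda^{-2}$. Taking expectations, $\ALG=O(1/\Lambda)$.
\end{proof}

We do not use the constant $\sqrt2+1$ stated in \cite{CLW} for $p=0$. Its proof bounds the geometric mean of expected utilities, and the constant is too small for the expected geometric mean. To see this, take the profile $(a-\varepsilon,a+\varepsilon)$ with $a=1/\sqrt2$. Then $\OPT\ge a-O(\varepsilon^2)$, while $W_0(y)\le|y-a|-\varepsilon^2/(2|y-a|)$ for $|y-a|\ge\varepsilon$. Thus Mechanism~\ref{mec:uniform} has $\ALG\le1-a-\varepsilon^2\ln(1/\varepsilon)+O(\varepsilon^2)$, and its ratio exceeds $a/(1-a)=\sqrt2+1$ for small $\varepsilon$.

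\subsection{The Scan Mechanism}

\begin{theorem}\label{thm:upper}
For $-1\le p<0$ and large $\Lambda$, Mechanism~\ref{mec:scan} is an $O(\Lambda\log\log\Lambda/\log\Lambda)$-approximation.
\end{theorem}

\begin{proof}
Divide the cells into $m$ \emph{groups} of $m$ consecutive cells. Together with their reflections, these are $2m$ disjoint intervals of length $1/(2m)$. Let $\rho\le1$ be their minimum density, and let $\tau$ be the smallest available threshold with $\tau\ge\rho$. Then
\[
\frac1{2\ln m}\le\tau\le\max\Bigl\{2\rho,\frac1{\ln m}\Bigr\}.
\]

We first bound the optimum. For every $y$ there are $m$ distinct groups, the $j$-th of which lies within distance $j/(2m)$ of $y$. By \eqref{eq:conv}, $S(y)\ge\sum_{j=1}^m\frac\rho{2m}\cdot\frac mj\ge\frac\rho2\ln m$. Since also $S(y)\ge1$, we obtain
\begin{equation}\label{eq:opt}
\OPT\le\frac4{\tau\ln m}.
\end{equation}

With probability $\Omega(1/\log\log\Lambda)$, the mechanism draws this $\tau$ and scans a half containing a group of density $\rho$. Condition on these choices.

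\medskip\noindent\textbf{Claim.} A light cell is selected with probability at least $1/6$.

\emph{Proof of Claim.} At most $m/4$ cells in that group are heavy, so the counter is at least $m/2-1$ just before its last cell. As $2^{m/2-1}\ge2M$, we have $F_M=1$.

The heavy cells $j$ with $Z_{j-1}=0$ have total probability at most $1/2$. Match each heavy cell $j$ having $Z_{j-1}=a\ge1$ to the last earlier cell $i$ at which the counter rose from $a-1$ to $a$. The cell $i$ is light. The matching is injective, because the counter must rise to $a$ between any two falls from $a$. If $j$ has positive probability, then $F_i<1$, so $i$ has probability exactly $2^{a-1}/(2M)$. This is at least half the probability of $j$. Therefore $1\le\frac12+3\Pr[\text{light}]$, which proves the claim.

\medskip
Suppose that a light cell is selected. Agents outside it are at distance at least $1/(8M)$ from $z$, and contribute at most $8M\le8\tau\Lambda$ to $S(z)$. By Lemma~\ref{lem:uniform}, agents inside it contribute at most $64\tau\Lambda$ with probability at least $1/2$. In that case $W_p(z)\ge1/(144\tau\Lambda)$ by \eqref{eq:conv}. Finally, $z$ is returned with probability at least $1/2$. Hence $\ALG=\Omega(1/(\tau\Lambda\log\log\Lambda))$, and \eqref{eq:opt} gives the ratio.
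\end{proof}

\section{Lower Bound for Randomized Mechanisms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For $-1\le p<0$ and large $\Lambda$, every randomized SP mechanism has approximation ratio $\Omega(\Lambda\log\log\Lambda/\log\Lambda)$.
\end{theorem}

Fix an SP mechanism $f$. Randomly permuting the reports preserves strategyproofness and does not worsen the ratio. We may therefore assume that $f$ is anonymous and treat profiles as multisets.

The proof combines two obstacles. In a region of density $\rho$, a typical point has exposure of order $\rho\Lambda$, while the center of an empty hole of width $\Lambda^{-O(1)}$ can have exposure $O(\rho\log\Lambda)$. Section~\ref{sec:holes} hides such holes among decoys, which costs the mechanism a factor $\Lambda/\log\Lambda$. Section~\ref{sec:levels} arranges $K=\Theta(\log\log\Lambda)$ possible densities so that the mechanism loses a further factor $K$ in choosing the region.

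\subsection{The Profiles}

Let $K=\lfloor\frac12\log_2\ln\Lambda\rfloor$, and let $P$ be the power of two in $[K,2K)$. Put
\[
Q=P^2,\qquad H=K\log_2Q,\qquad \rho_k=2^{-k}H^{-2}\quad(0\le k\le K).
\]
Divide $[0,1]$ into $2^H=Q^K=\Lambda^{o(1)}$ equal \emph{districts}. Districts and other dyadic intervals are closed on the left and open on the right, except that those ending at $1$ contain $1$. Further, put
\[
L=\lceil\Lambda\rceil,\qquad B=L^8,\qquad \beta=2^{-H-1}/B,\qquad d=\beta/L^2,\qquad\delta=\beta/L^4 .
\]
Note that $\delta\ge\Lambda^{-13}$. Divide the middle half of each district into $B$ \emph{blocks} of length $\beta$. The \emph{hole} of a block with center $c$ is $(c-\delta,c+\delta)$.

A \emph{level function} is a map $g:[0,1]\to\{0,\dots,K\}$ that is constant on each district. It defines a random profile $\x_g$ with three kinds of agents.

\paragraph{Background.}
In a district of level $k$, there is one agent at each multiple of $1/(\rho_kn)$ outside the holes. These grids are nested, so raising a level only removes background agents.

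\paragraph{Teams.}
A block with center $c$ has two teams. Its \emph{plug} consists of $\lceil\delta n\rceil$ agents, who are either all at $c+\delta$ (\emph{open}), or evenly spaced from $c-\delta$ to $c+\delta$ (\emph{closed}). Its \emph{cluster} consists of $\lceil Ldn\rceil$ agents at a common point, which is $c-\beta/2$ (\emph{home}), $c-d$, or $c+d$. Of the six states, (open, home) is \emph{good} and the other five are \emph{bad}.

Give all blocks independent, uniformly random bad states. Then choose one block uniformly in each district, independently, and change its state to good.

\paragraph{Piles.}
For each $1\le h\le H$ and each dyadic interval of length $2^{-h}$, put a \emph{pile} of agents at its left endpoint. Its size is uniform on $\{1,\dots,r_h\}$, where $r_h=\lfloor2^{-h}n/(2H)\rfloor$, independently of all other choices. All remaining agents form the \emph{root pile} at $0$.

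\medskip
The background and teams use $O(n/H^2+n/L)$ agents, and the non-root piles use at most $n/2$. So the profile is well defined. Let $\nu_g$ be the distribution of the output, averaged over $\x_g$, and let $\Phi_g(t)=\E_{y\sim\nu_g}|t-y|$.

\subsection{Hiding the Good Holes}\label{sec:holes}

\begin{lemma}\label{lem:hide}
For every level function $g$, the output on $\x_g$ lies in the hole of a good block with probability $O(1/\Lambda)$.
\end{lemma}

\begin{proof}
Fix a district, and condition on the piles and on the states in all other districts. Let $c_1<\dots<c_B$ be its block centers, $\omega_1,\dots,\omega_B$ the initial bad states, and $j$ the chosen block. For each of the six states $\sigma$, consider running $f$ after changing block $j$ to $\sigma$. Averaging over $\omega$ and $j$, define
\[
G_\sigma(t)=\Pr[y-c_j\le t],\qquad \psi_\sigma(t)=\E|c_j+t-y|\qquad(|t|\le\beta/2).
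\]
Define $G$ in the same way when no state is changed.

\medskip\noindent\textbf{Claim.} For any two bad states $\sigma,\sigma'$, we have $|G_\sigma-G|\le4/\sqrt B$ and $|\psi_\sigma-\psi_{\sigma'}|=O(\delta)$.

\emph{Proof of Claim.} Changing block $j$ to a bad state $\sigma$ has the same law as conditioning on $\omega_j=\sigma$. So, with $y$ the output on the unchanged profile,
\[
G_\sigma(t)-G(t)=\frac1B\,\E\sum_{i=1}^B\bigl(5\cdot\mathbf 1\{\omega_i=\sigma\}-1\bigr)\mathbf 1\{y\le c_i+t\}.
\]
Whatever $y$ is, the sum is a suffix sum of $B$ independent variables with mean $0$ and variance $4$. By Doob's $L^2$ maximal inequality, the largest absolute suffix sum has expectation at most $4\sqrt B$. This proves the first bound.

Consequently $\psi_\sigma-\psi_{\sigma'}$ is $(16/\sqrt B)$-Lipschitz, and it varies by at most $16\beta/\sqrt B=16\delta$ on its domain. If the two states differ only in the plug, its absolute value at $0$ is at most $6\delta$ by Lemma~\ref{lem:local}(b). If they differ only in the cluster, Lemma~\ref{lem:local}(a) shows that it is nonnegative at one cluster position and nonpositive at the other, so it has a zero. Such single changes connect the five bad states without passing through the good state. This proves the claim.

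\medskip
Let $\star$ be the good state, and let $\sigma_0$ be (closed, home). By Lemma~\ref{lem:local}(b), $\psi_\star(0)\ge\psi_{\sigma_0}(0)-6\delta$. Moving the cluster of the good block to $c_j\pm d$ produces a bad state. By Lemma~\ref{lem:local}(a) and the claim, it follows that $\psi_\star(\pm d)\le\psi_{\sigma_0}(\pm d)+O(\delta)$. Now \eqref{eq:tent} gives
\[
\E_\star(d-|y-c_j|)_+\le\E_{\sigma_0}(d-|y-c_j|)_++O(\delta).
\]
The intervals $(c_i-d,c_i+d]$ are disjoint, so $G(d)-G(-d)\le1/B$. By the claim, the right side above is at most $9d/\sqrt B+O(\delta)=O(\delta)$. Thus this district's good hole has probability $O(\delta/(d-\delta))=O(\Lambda^{-2})$. There are at most $\Lambda$ districts.
\end{proof}

\subsection{Choosing the Levels}\label{sec:levels}

The random piles conceal where removed background agents have gone. As a result, thinning a short interval can hardly hurt any agent, and can hardly help an agent inside it.

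\begin{lemma}\label{lem:mono}
Let $g\le g'$ be level functions that agree outside an interval $I$, where $I$ is a nonempty union of districts. Then
\begin{align}
\Phi_{g'}(t)&\ge\Phi_g(t)-O(|I|)&&\text{for all }t\in[0,1],\label{eq:M}\\
\Phi_{g'}(t)&\le\Phi_g(t)+O(|I|)&&\text{for all }t\in I.\label{eq:P}
\end{align}
\end{lemma}

\begin{proof}
Let $A$ be the set of background agents present under $g$ but not under $g'$. Its size is $s\le\rho_0n|I|+1\le2n|I|/H^2$. Fix $t$. For $0\le h\le H$, let $D_h$ be the dyadic interval of length $2^{-h}$ containing $t$, and let $z_h$ be its left endpoint. Let $\Psi_h$ be the expected utility at $t$ when the agents in $A$ are moved to $z_h$ in $\x_g$.

Since $z_0=0$, we have $\Psi_0=\Phi_{g'}(t)$. Since $|t-z_H|\le2^{-H}\le|I|$, Lemma~\ref{lem:local}(a) gives $\Psi_H\ge\Phi_g(t)-2|I|$. If $t\in I$, then $z_H\in I$, and Lemma~\ref{lem:local}(b) gives $\Psi_H\le\Phi_g(t)+3|I|$. It remains to show that $|\Psi_h-\Psi_{h+1}|=O(sH/n)$ for $0\le h<H$, since these errors sum to $O(|I|)$.

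Let $h\ge1$. Condition on all random choices in the profile except the sizes $X,X'$ of the piles of $D_h,D_{h+1}$. Let $U(a,b)$ be the utility at $t$ when these piles have sizes $a,b$, counting the moved agents, and the root pile makes up the total of $n$. We must compare $\E U(X+s,X')$ with $\E U(X,X'+s)$. By Lemma~\ref{lem:local}(b),
\[
U(a,b)=U(a+b,0)+R(a,b),\qquad |R(a,b)|\le3\cdot2^{-h}.
\]
The first term has the same expectation in both cases. The two pairs have total variation distance at most $s/r_h+s/r_{h+1}=O(2^hsH/n)$. So the expectations of $R$ differ by $O(sH/n)$.

For $h=0$, the two experiments differ by a shift of $s$ in the size of the pile of $D_1$, with the root pile making up the total. Utilities lie in $[0,1]$, so $|\Psi_0-\Psi_1|\le s/r_1=O(sH/n)$.
\end{proof}

To keep the optimum away from large piles, we work with \emph{inner} intervals. The interval $[0,1]$ is inner of rank $0$. When an inner interval of rank $k<K$ is split into $Q$ equal parts, all parts except the first and last are inner of rank $k+1$. Inner intervals of rank $K$ are districts.

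A \emph{site} of rank $k$ is a pair $(g,J)$, where $J$ is inner of rank $k$, and $g$ is a level function with $g\le k$ everywhere and $g=0$ on $J$. Its \emph{capacity} is
\[
v(g,J)=\max\{\nu_w(J): w\text{ is a level function and }w=g\text{ outside }J\}.
\]
The next lemma says that probability spent on one sparse region reduces the capacity of a suitable neighboring region.

\begin{lemma}\label{lem:step}
For every site $(g,J)$ of rank $k<K$, there is an inner interval $I\subset J$ of rank $k+1$ with the following property. Let $k<k'\le K$, and let $g'\le k'$ be a level function equal to $g$ outside $I$. Then there is a site $(g',J')$ of rank $k'$ with $J'\subset J$ and
\[
v(g',J')\le v(g,J)-\tfrac12\nu_{g'}(I)+O(1/K).
\]
\end{lemma}

\begin{proof}
Let $\ell=|J|/P$ and $\eta=\ell/P=|J|/Q$. Consider the points $c=\inf J+i\ell$ with $2\le i\le P-2$. Their tent functions $\theta_c(y)=(1-|y-c|/\ell)_+$ sum to at most $1$. Fix such a $c$ with $\E_{\nu_g}\theta_c\le1/(P-3)$, and let $I=[c,c+\eta)$.

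Given $g'$, put $\kappa=\nu_{g'}(I)$. Since $\theta_c\ge1-1/P$ on $I$, identity \eqref{eq:tent} shows that $\Gamma=\Phi_{g'}-\Phi_g$ satisfies
\[
\Gamma(c-\ell)+\Gamma(c+\ell)-2\Gamma(c)\ge2\ell\kappa-O(\eta).
\]
We have $g\le g'$, so $\Gamma(c)\ge-O(\eta)$ by \eqref{eq:M}. Hence some $a\in\{c-\ell,c+\ell\}$ has $\Gamma(a)\ge\ell\kappa-O(\eta)$. The interval $I_a=[a,a+\eta)\subset J$ is inner of rank $k+1$ and disjoint from $I$. Let $J'\subseteq I_a$ be any inner interval of rank $k'$. Then $(g',J')$ is a site.

Let $w'$ be any level function equal to $g'$ outside $J'$, and obtain $w$ from $w'$ by resetting $I$ to level $0$. The pairs $g\le w$ and $g'\le w'$ differ only in $I_a$. Applying \eqref{eq:P} to the first and \eqref{eq:M} to the second gives
\[
\Phi_{w'}(a)-\Phi_w(a)\ge\Gamma(a)-O(\eta)\ge\ell\kappa-O(\eta).
\]
The pair $w\le w'$ differs only in $I$, so \eqref{eq:M} and \eqref{eq:P} also give
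\[
\Phi_{w'}(2c-a)-\Phi_w(2c-a)\ge-O(\eta),\qquad\Phi_{w'}(c)-\Phi_w(c)\le O(\eta).
\]
Substituting these three bounds in \eqref{eq:tent}, and using $\E_{\nu_w}\theta_c\ge0$, we get $\E_{\nu_{w'}}\theta_c\ge\kappa/2-O(1/P)$.

The tent $\theta_c$ is at most $1$, vanishes outside $J$, and is at most $1/P$ on $J'$. Hence $\nu_{w'}(J\setminus J')\ge\kappa/2-O(1/P)$. On the other hand, $\nu_{w'}(J)\le v(g,J)$. Subtracting and maximizing over $w'$ proves the lemma.
\end{proof}

Adjacent levels differ in density only by a factor of two. We therefore need to control the probability of all levels near the top at once.

\begin{lemma}\label{lem:select}
There is a level function $g^*$ whose maximum $k^*$ is attained on an inner district, such that $\E_{y\sim\nu_{g^*}}2^{g^*(y)}=O(2^{k^*}/K)$.
\end{lemma}

\begin{proof}
Say that a site $(g',J')$ is \emph{below} $(g,J)$ if $J'\subseteq J$ and $g'=g$ outside $J$. This relation is reflexive and transitive, and it implies $v(g',J')\le v(g,J)$. Let $T=\lceil\log_2K\rceil$ and $\lambda_b=\frac2K(1+\frac1b)$ for $1\le b\le T$. The \emph{$b$-score} of a site is its capacity plus $\lambda_b$ times its rank.

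We choose sites $(g_b,J_b)$, with ranks $k_b$ and capacities $v_b$, for $b=T,\dots,1$. Let $(g_T,J_T)$ minimize the $T$-score among the finitely many sites. Comparison with $(0,[0,1])$ gives $k_T\le1/\lambda_T\le K/2$. Given $(g_b,J_b)$, let $I_b$ be the interval from Lemma~\ref{lem:step}. For $b\ge2$, let $(g_{b-1},J_{b-1})$ minimize the $(b-1)$-score among the sites below $(g_b,I_b)$.

By transitivity, each $(g_b,J_b)$ minimizes the $b$-score among the sites below itself. For $b\ge2$ we thus have
\[
v_{b-1}+\lambda_{b-1}k_{b-1}\le v_b+\lambda_{b-1}(k_b+1),\qquad v_b+\lambda_bk_b\le v_{b-1}+\lambda_bk_{b-1}.
\]
Adding these inequalities, and recalling that $J_{b-1}\subseteq I_b$, we obtain
\[
1\le k_{b-1}-k_b\le\frac{\lambda_{b-1}}{\lambda_{b-1}-\lambda_b}=b^2 .
\]
By induction all ranks are at most $K/2+T^3<K$, so the construction is well defined.

Put $k^*=k_1+1$. Let $g^*$ equal $k^*$ on $I_1$ and $g_1$ elsewhere. Then $I_1\subseteq\dots\subseteq I_T$, we have $g^*=g_b$ outside $I_b$, and $b\le k^*-k_b\le b^3$. Apply Lemma~\ref{lem:step} to $(g_b,J_b)$ with $g'=g^*$ and $k'=k^*$. The resulting site is below $(g_b,J_b)$, so its $b$-score is no smaller. This gives
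\[
\nu_{g^*}(I_b)\le2\lambda_b(k^*-k_b)+O(1/K)=O(b^3/K).
\]
Outside $I_b$ we have $g^*\le k_b\le k^*-b$. Therefore
\[
\E\,2^{g^*(y)-k^*}\le2^{-T}+\sum_{b=1}^T2^{1-b}\nu_{g^*}(I_b)=O(1/K).
\]
Finally, $I_1$ contains an inner district, and that district has level $k^*$.
\end{proof}

\subsection{The Approximation Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $g^*$ and $k^*$ from Lemma~\ref{lem:select}, write $\rho=\rho_{k^*}$, and consider the random profile $\x_{g^*}$.

\medskip\noindent\textbf{The mechanism's social utility.}
Let $y$ be a point that is not in the hole of a good block. There are three cases.

(i) If $y$ is outside all holes, Lemma~\ref{lem:dense} applied to the background gives $W_p(y)=O(1/(\rho_{g^*(y)}\Lambda))$.

(ii) If $y$ is in a hole with a closed plug, the plug has spacing at most $4/n$, and Lemma~\ref{lem:dense} gives $W_p(y)=O(1/\Lambda)$.

(iii) Otherwise a cluster is within distance $2d$ of $y$. Then $S(y)\ge Ld(2d)^p\ge L/4$ by \eqref{eq:conv}, and again $W_p(y)=O(1/\Lambda)$.

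In all three cases $W_p(y)=O(2^{g^*(y)-k^*}/(\rho\Lambda))$. In the good holes we use $W_p\le1$. Lemmas~\ref{lem:hide} and~\ref{lem:select}, together with $K\rho\le1$, yield
\begin{equation}\label{eq:alg}
\E[\ALG]=O\Bigl(\frac1\Lambda+\frac1{K\rho\Lambda}\Bigr)=O\Bigl(\frac1{K\rho\Lambda}\Bigr).
\end{equation}

\noindent\textbf{The optimal social utility.}
Fix any realization of the profile. Let $y^*$ be the center of the good block in an inner district of level $k^*$. We bound the contributions to $1/W_{-1}(y^*)=\frac1n\sum_i|y^*-x_i|^{-1}$.

\emph{Background.} In this district the background lies on a grid of spacing $1/(\rho n)\le\delta$, at distance at least $\delta$ from $y^*$. It contributes $O(\rho\ln(1/\delta))=O(\rho\ln\Lambda)$. The rest lies on the level-$0$ grid, at distance at least $2^{-H}/4$, and contributes $O(\rho_0H)=O(1)$.

\emph{Teams.} The plug of the block containing $y^*$ contributes at most $2$, and its cluster contributes $O(1/L)$. Every other block holds an $O(\beta/L)$ fraction of the agents in its teams. Its center is at distance $j\beta$ from $y^*$ for an integer $j\ge1$, and its teams are at distance at least $j\beta/2$. These blocks together contribute $O(\ln(1/\beta)/L)=O(1)$.

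\emph{Piles.} For $0\le k\le K$, the point $y^*$ is at distance at least $Q^{-k-1}$ from every multiple of $Q^{-k}$. For $k<K$ this holds because its district is inner, and for $k=K$ because it lies in the middle half of the district. Taking $k=\lceil h/\log_2Q\rceil$ shows that $y^*$ is at distance at least $2^{-h}/Q^2$ from every multiple of $2^{-h}$, for $0\le h\le H$. So the root pile contributes at most $Q^2$. For each $h\ge1$, the piles of the intervals of length $2^{-h}$ contribute at most
\[
\frac{2^{-h}}{2H}\cdot O\bigl(2^h(Q^2+h)\bigr).
\]
The total over all piles is $O(Q^2+H)=O(K^4)$.

\medskip
By the choice of $K$, we have $\rho\ln\Lambda\ge2^K/H^2\ge K^4$ for large $\Lambda$. All contributions are therefore $O(\rho\ln\Lambda)$, and every realization satisfies
\[
\OPT\ge W_{-1}(y^*)=\Omega\Bigl(\frac1{\rho\ln\Lambda}\Bigr).
\]
On some realization, $\ALG$ is at most its expectation in \eqref{eq:alg}. For that profile,
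\[
\frac{\OPT}{\ALG}=\Omega\Bigl(\frac{K\Lambda}{\ln\Lambda}\Bigr)=\Omega\Bigl(\frac{\Lambda\log\log\Lambda}{\log\Lambda}\Bigr).\qedhere
\]
\end{proof}

\section{Conclusion}

We determine, up to absolute constants, the best ratio of randomized SP mechanisms for a single obnoxious facility on a segment under every power mean with $-1\le p\le0$. Constant approximation extends from the geometric mean to each fixed $p>-1$ in this range, and fails at the harmonic mean. There, using the reports improves on the best fixed distribution by a factor of $\Theta(\log\log n/\log\log\log n)$.

Our lower bound also applies to group strategyproof mechanisms, but we do not know whether one of them attains it. We also do not determine the best constant for the geometric mean.

\end{document}
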